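\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ord}{\operatorname{ord}}

\title{Multivariate Discrete Response Models with Unknown Convex Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete response models in which each response is chosen on an unknown convex region of the latent space. The latent processes are linearly independent covariate indices plus errors independent of the covariates. If the covariates have an everywhere positive density and no region contains a line, we show that choice probabilities identify the number of latent processes, the index coefficients, all regions and the joint error distribution, up to an affine change of latent coordinates. Exclusive covariates are not needed and the error distribution is unrestricted. Two further results apply to such rules when they are ordered or have a bounded region. If the latent dimension is known, bounded covariates identify the indices and regions under overlap and completeness conditions. If the covariate density is smooth and positive and a bound on the errors' second moment is known, a minimum distance estimator recovers the boundaries between regions at the $\sqrt n$-rate, up to a common translation.

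\textbf{Keywords}: Ordered response, convex partitions, semiparametric identification, choice bracketing, minimum distance

\textbf{JEL Classification}: C14, C25, C35
\end{abstract}

\section{Introduction}

A discrete response model has two unobserved parts: a distribution of errors, and a decision rule that turns latent variables into responses. Semiparametric methods leave the distribution free, but they normally fix the geometry of the rule. The researcher decides in advance whether responses are ordered or unordered, how many latent processes there are, and whether several decisions are taken separately or together.

For multivariate ordered responses the usual geometry is a lattice, which describes an agent who brackets decisions narrowly. Komarova and Matcham (2025) identify the joint error distribution of a lattice model when all but one of the processes have an exclusive covariate. Komarova and Matcham (2026) allow general rectangular regions and separate dependence in the rule from dependence in the errors, using an exclusive covariate in each process. Bundle models pursue the same separation with a different geometry (Gentzkow, 2007; Fox and Lazzati, 2017). In binary games, Kashaev and Salcedo (2021) identify an unknown map from latent payoffs to outcomes. They use exclusive covariates with full support, and errors that are normal or satisfy tail and completeness conditions.

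These results leave open whether the geometry itself can be learned when the error distribution is unknown. The answer matters for interpretation. A lattice model attributes all conditional dependence between decisions to the errors. If a different rule with different errors gave the same choice probabilities, that attribution would rest on the specification alone.

We take the regions on which responses are chosen to be convex and otherwise unknown. This class contains lattice, rectangular, multinomial and bundle models. We maintain linearly independent linear indices and errors independent of the covariates. Our main result is that, when the covariates have an everywhere positive density and no region contains a line, the whole model is identified up to the choice of latent coordinates. The errors need not have a density, moments or a nonvanishing characteristic function. The result extends to hurdle models, and two examples show that it fails without convexity or without some restriction on regions that contain lines.

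We go further for rules whose regions contain no line and which are ordered or have a bounded region. If the latent dimension is known, bounded covariates identify the indices and regions, given an overlap condition and a completeness condition on the true errors only. If the covariate density is smooth and positive and the errors obey a known second moment bound, a minimum distance estimator attains the $\sqrt n$-rate for all boundaries, up to a common translation. It uses no bandwidth and no knowledge of the type of model or the latent dimension.

The proofs eliminate the error distribution by comparing responses in pairs. This device is the cross relation of multichannel blind deconvolution (Xu, Liu, Tong and Kailath, 1995), and it extends the shift restrictions of Klein and Sherman (2002). Like Gassiat, Le Corff and Leh\'ericy (2022), we continue identities analytically from a neighborhood of zero frequency. We read vertices from Brion's formula, as Gravin, Lasserre, Pasechnik and Robins (2012) do for a single polytope with known moments. The new step is Lemma \ref{lem:rigid}, which uses the unbounded regions to rule out a geometric factor common to all regions that could be moved into the errors. In related work, Sarkar and Baichoo (2026) recover rays meeting at one point under an unknown finite Gaussian mixture blur. Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu (2026) characterize when a given convex partition identifies a Gaussian mean.

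Section \ref{sec:model} defines convex rules. Section \ref{sec:semi} treats semiparametric identification and estimation, and Section \ref{sec:param} treats normal errors. Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Model formulation}
\label{sec:model}

An agent with latent vector $Y^*\in\R^D$ gives a response $Y$ from a finite set $\mathcal Y$ with $M\ge2$ elements. Responses may be vectors of ordered categories, but we make no use of their labels.

\begin{definition}[Convex Rule]
A convex rule is a family $A=(A_y)_{y\in\mathcal Y}$ of closed convex sets that cover $\R^D$ and have nonempty, pairwise disjoint interiors. The response is $y$ when $Y^*$ is interior to $A_y$.
\end{definition}

Convexity says that a response given in two latent states is also given between them. It forces the regions to be polyhedra. Indeed, separate $A_y$ from each other region by a hyperplane. The interior of the resulting polyhedron meets no other region, so the polyhedron equals $A_y$.

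The \emph{recession cone} $C_y=\{e: A_y+\lambda e\subseteq A_y\text{ for all }\lambda\ge0\}$ collects the directions in which $A_y$ is unbounded. These cones cover $\R^D$, because every ray meets some region in an unbounded set. A region is \emph{line-free} if it contains no line. A line-free region is the sum of $C_y$ and the convex hull of its vertices. A direction along which all regions are invariant is \emph{redundant} and can be projected out.

\begin{definition}[Ordered Rule]
A convex rule is ordered if, in suitable linear coordinates, each of the $2^D$ orthants is the recession cone of some region.
\end{definition}

Lattice and rectangular rules with at least two categories per dimension are ordered and have line-free regions. Another family arises from utility maximization,
\begin{equation}\label{eq:util}
Y=\arg\max_y\,\{Y^*\cdot m_y-\pi_y\},
\end{equation}
with unknown distinct vectors $m_y$ and unknown costs $\pi_y$. We discard responses chosen only on a null set. The regions are convex, and they are line-free when the differences $m_y-m_z$ span $\R^D$. Multinomial choice is a special case. Taking $m_y=y\in\prod_d\{1,\dots,M_d\}$ gives an ordered rule for a broadly bracketing agent with any pattern of complements and substitutes. Its regions are in general not rectangles.

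\section{Semiparametric specification}
\label{sec:semi}

The latent processes are
\[
Y^*=xB+\varepsilon,
\]
where $x$ is a row vector of $k$ continuous covariates and $B=(\beta_1,\dots,\beta_D)$ has rank $D$. The error $\varepsilon$ is independent of $x$ and has an arbitrary distribution $F$. Every covariate may enter every process. Discrete covariates, if present, are held fixed.

A \emph{structure} is $\theta=(D,B,A,F)$, where $A$ is a convex rule with no redundant direction. Put $P_y(t)=\Pr(t+\varepsilon\in A_y)$. For almost every $x$, boundaries have probability zero and $\Pr(Y=y\mid x)=P_y(xB)$.

\subsection{Identification}

Primes mark a competing structure. We call $\theta$ and $\theta'$ \emph{equivalent on} a nonempty open set $\mathcal X\subseteq\R^k$ if $P_y(xB)=P'_y(xB')$ for all $y$ and Lebesgue almost all $x\in\mathcal X$. Observational equivalence implies this when $x$ has a positive density on $\mathcal X$. The structures are \emph{the same up to coordinates} if $D'=D$ and, for an invertible matrix $T$ and a vector $c$,
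\[
B'=BT,\qquad A'_y=A_yT+c\quad\text{for all }y,\qquad \varepsilon'\overset{d}{=}\varepsilon T+c .
\]
No data can distinguish such structures. If both rules are ordered in their given coordinates and assign each orthant to the same response, then $T$ is diagonal and positive. Only the usual location and scale normalizations then remain.

\begin{assumption}\label{as:dir}
For every $e\ne0$ there is a line-free region $A_y$ with $e\in C_y$ or $-e\in C_y$.
\end{assumption}

Assumption \ref{as:dir} is automatic when all regions are line-free. It also holds in a hurdle model, where one region is a half-space and the others are line-free, since a ray in one of the directions $\pm e$ stays outside the half-space.

\begin{theorem}\label{th:main}
Suppose $\theta$ satisfies Assumption \ref{as:dir}. Then every structure equivalent to $\theta$ on $\R^k$ is the same as $\theta$ up to coordinates.
\end{theorem}

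The competing structure may have any latent dimension, any convex rule and any errors. Under these conditions, if a lattice model with linearly independent indices reproduces the choice probabilities, then the true rule is that lattice and the true errors are its errors, up to coordinates. Conversely, no other convex rule can imitate a lattice. The same holds for the rules in (\ref{eq:util}) with line-free regions.

Two data-generating processes (DGPs) show why the restrictions on the rule are needed. In both, $B$ is the identity.

\textit{DGP 1} violates convexity. Let $D=1$, let the first of two responses be chosen on $(-\infty,0]\cup[1,2]$, and let the error have the logistic density $f$ with scale 2. Since $|(\log f)'|\le1/2$, the function $f(s)-f(s+1)+f(s+2)$ is a density. With that error density, the threshold rule $(-\infty,0]$ gives the same choice probabilities. Taking products gives an example in any dimension.

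\textit{DGP 2} is convex but violates Assumption \ref{as:dir}. Let $D=2$. The rule $A^m$ has the regions $\{t_2\le0\}$ and $\{t_2\ge1\}$, and the two parts into which the line $t_1=mt_2$ cuts the remaining strip. Let $U$ be uniform on $[0,1]$ and let $\zeta$ be any independent random vector. Then
\[
A^m\text{ with }\varepsilon=\zeta-U(m',1)\qquad\text{and}\qquad A^{m'}\text{ with }\varepsilon=\zeta-U(m,1)
\]
are equivalent on $\R^2$ for all $m,m'$. The half-plane probabilities agree because $\varepsilon_2$ is the same. The indicator of the left part of the strip under $A^m$ is the convolution of length measure on the negative $t_1$-axis with the law of $U(m,1)$. Its choice probability is therefore symmetric in $m$ and $m'$. Here a segment common to the line-free regions can be exchanged with a component of the error.

We next allow bounded covariates. Let $\mathcal W_0$ consist of the finite sums $\sum_i\psi_i*\one_{K_i}$, where $\psi_i$ is smooth with compact support and $K_i$ is a polyhedron.

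\begin{assumption}\label{as:comp}
If $w\in\mathcal W_0$ and $\E\,w(t+\varepsilon)=0$ for all $t$ in a nonempty open set, then $w=0$.
\end{assumption}

This is a completeness condition in the sense of Newey and Powell (2003), restricted to a small class of functions. It holds whenever $\varepsilon$ has an independent nondegenerate normal component, however small. In that case $\E\,w(t+\varepsilon)$ is real analytic in $t$, so it vanishes everywhere, and Lemma \ref{lem:decon} gives $w=0$.

\begin{assumption}\label{as:reg}
The rule $A$ is ordered or has a bounded region.
\end{assumption}

\begin{theorem}\label{th:bounded}
Let $\theta$ and $\theta'$ be equivalent on $\mathcal X$, with $D'=D$ and all regions of both rules line-free. Suppose $F$ satisfies Assumption \ref{as:comp}, and suppose there is a point $t_0$ such that
\begin{equation}\label{eq:overlap}
t_0-v\in\mathcal XB'\quad\text{for every vertex $v$ of every region of }A'.
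\end{equation}
Then, after a change of coordinates, $B'=B$ and $A'_y$ has the same vertices as $A_y$ for every $y$. If Assumption \ref{as:reg} also holds, then $A'=A$.
\end{theorem}

The rule is thus identified among line-free rules whose vertices are close enough together to satisfy (\ref{eq:overlap}). This condition plays the role of the overlap condition in Theorem 2 of Komarova and Matcham (2025). For $D=1$ and connected $\mathcal X$, it asks that the range of the index exceed the distance between the extreme thresholds. The competing rule need not be ordered, and the competing error distribution is unrestricted. The theorem does not claim to identify $F$, since bounded covariates cannot in general reveal its tails.

\subsection{Estimation}

To avoid choosing $D$, we write the model in covariate space. Put $\bar A_y=\{x:xB\in A_y\}$ and $\eta=\varepsilon(B^\top B)^{-1}B^\top$. Then the response is $y$ when $x+\eta\in\bar A_y$. For $y\ne z$, choose an affine function
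\[
\ell_{yz}(x)=x\cdot\gamma_{yz}-\alpha_{yz}=-\ell_{zy}(x),\qquad |\gamma_{yz}|=1,
\]
that is nonpositive on $\bar A_y$ and nonnegative on $\bar A_z$. Write $y\sim z$ if the \emph{interface} $\bar A_y\cap\bar A_z$ has dimension $k-1$. For such pairs $\ell_{yz}$ is unique. Every facet of a region contains an interface, so
\begin{equation}\label{eq:adj}
\bar A_y=\{x:\ell_{yz}(x)\le0\text{ for all }z\sim y\}.
\end{equation}
In a lattice model these $\gamma_{yz}$ are the normalized index coefficients, up to sign, and the $\alpha_{yz}$ are the corresponding thresholds.

Fix $L<\infty$. A \emph{candidate} $\vartheta$ consists of a convex rule $\bar A^\vartheta$ in $\R^k$, with redundant directions allowed, a choice of separating functions $\ell^\vartheta_{yz}$, and a law for $\eta^\vartheta$ with $\E|\eta^\vartheta|^2\le L$. Let $p^\vartheta_y(x)=\Pr(x+\eta^\vartheta\in\bar A_y^\vartheta)$. For a random sample $(Y_i,x_i)_{i=1}^n$, define
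\[
\Delta_n(\vartheta)=\max_{y}\sup_{s\in\R^k}\Big|\frac1n\sum_{i=1}^n\big(\one\{Y_i=y\}-p^\vartheta_y(x_i)\big)\one\{x_i\le s\}\Big| .
\]
The indicator instruments are those of Dom\'inguez and Lobato (2004). Let $\hat\vartheta$ minimize $\Delta_n$ over all candidates to within $n^{-1/2}$, and mark its components with hats.

\begin{theorem}\label{th:rate}
Suppose all regions of $A$ are line-free, Assumption \ref{as:reg} holds, and $\E|\eta|^2\le L$. Suppose $x$ has a positive, $k$ times continuously differentiable density on $\R^k$. Then there are random vectors $c_n$ such that, for all $y\sim z$,
\[
\hat\gamma_{yz}-\gamma_{yz}=O_p(n^{-1/2}),\qquad
\hat\alpha_{yz}+c_n\cdot\hat\gamma_{yz}-\alpha_{yz}=O_p(n^{-1/2}).
\]
Moreover, the fitted law of $(\hat\eta+c_n)B$ converges weakly to $F$ in probability.\footnote{Probabilities are outer probabilities where measurability is in question.}
\end{theorem}

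The vector $c_n$ translates the fitted regions and errors together, which leaves the choice probabilities unchanged. The rate holds although rules arbitrarily close to the true one can have more vertices, more interfaces and more latent dimensions. It requires no condition comparing the tails of the covariates with those of the errors.

\section{Parametric specification}
\label{sec:param}

With normal errors, any open set of covariate values suffices. Neither overlap nor knowledge of $D$ is required, and the error distribution is identified as well.

\begin{theorem}\label{th:normal}
Suppose $\theta$ satisfies Assumption \ref{as:dir}. Suppose that in both $\theta$ and $\theta'$ the errors are nondegenerate normal, or more generally have an independent nondegenerate normal component. If the two structures are equivalent on some nonempty open set, they are the same up to coordinates.
\end{theorem}

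In particular, consider a multivariate ordered probit with linearly independent indices and an unknown ordered rule with line-free regions. Normalize the errors to mean zero and unit variances, and match the extreme responses to the coordinate orthants. Then the index coefficients, the correlation matrix and all regions are identified without exclusive covariates.

\section{Conclusion}
\label{sec:concl}

Under Assumption \ref{as:dir} and full covariate support, a convex decision rule and an unrestricted error distribution are separately identified in the linear index model. Narrow bracketing, the ordering of responses and the number of latent processes can then be learned from choice probabilities. We do not know whether Assumption \ref{as:reg} can be removed from Theorems \ref{th:bounded} and \ref{th:rate}. The limit distribution of the estimator and its efficient computation also remain open.

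\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barvinok, A. (2008). \emph{Integer Points in Polyhedra}. European Mathematical Society.

Brion, M. (1988). Points entiers dans les poly\`edres convexes. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure} 21, 653--663.

Dom\'inguez, M. and I. Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.

Fox, J. and N. Lazzati (2017). A note on identification of discrete choice models for bundles and binary games. \emph{Quantitative Economics} 8, 1021--1036.

Gassiat, E., S. Le Corff and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.

Gentzkow, M. (2007). Valuing new goods in a model with complementarity: Online newspapers. \emph{American Economic Review} 97, 713--744.

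Gravin, N., J. Lasserre, D. Pasechnik and S. Robins (2012). The inverse moment problem for convex polytopes. \emph{Discrete and Computational Geometry} 48, 596--621.

H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

Kalavasis, A., A. Mehrotra, M. Zampetakis, F. Zhou and Z. Zhu (2026). Mean estimation from coarse data: Characterizations and efficient algorithms. arXiv:2602.23341.

Kashaev, N. and B. Salcedo (2021). Discerning solution concepts for discrete games. \emph{Journal of Business and Economic Statistics} 39. arXiv:1909.09320.

Klein, R. and R. Sherman (2002). Shift restrictions and semiparametric estimation in ordered response models. \emph{Econometrica} 70, 663--691.

Komarova, T. and W. Matcham (2025). Multivariate ordered discrete response models with lattice structures. arXiv:2511.03418.

Komarova, T. and W. Matcham (2026). The anatomy of dependence in multivariate ordered choice. arXiv:2205.05779, version of October 2026.

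Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.

Sarkar, S. and S. Baichoo (2026). Junction geometry survives an unidentifiable blur. arXiv:2610.23912.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43, 2982--2993.
\par}

\section*{Appendix}

\textbf{Preliminaries.} Derivatives are taken in the sense of Schwartz distributions. Let $g$ be a tempered distribution supported in a line-free polyhedron with recession cone $C$. Its Laplace transform $\hat g(\xi)=\langle g,\exp(\xi\cdot t)\rangle$ is holomorphic on
\[
\Omega(C)=\{\xi\in\mathbb C^D:\operatorname{Re}\xi\cdot e<0\text{ for all }e\in C\setminus\{0\}\},
\]
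and its values on any open subset determine $g$. For a polynomial $Q$, the transform of $Q(-\partial)g$ is $Q\hat g$. A compactly supported distribution has an entire transform, and convolution with it multiplies transforms (H\"ormander, 1990, Chapter 7).

For a polyhedron $K$ of dimension $m$, let $\sigma_K$ be $m$-dimensional Lebesgue measure on $K$. If $K$ is line-free, write $\hat K$ for the transform of $\sigma_K$. Brion's formula (Brion, 1988; see Barvinok, 2008, Chapters 6 and 8, for general polyhedra) states that
\begin{equation}\label{eq:brion}
\hat K(\xi)=\sum_{v\text{ vertex of }K}\exp(\xi\cdot v)\,r_v(\xi),
\end{equation}
where $r_v$ is the transform of the cone of feasible directions at $v$. It is a nonzero rational function, homogeneous of degree $-m$. Its reduced denominator is the product of the \emph{edge forms} $\xi\cdot e$, one for each edge direction $e$ at $v$. (Triangulating the cone shows that there are no other factors. Each form occurs because the integral diverges at the corresponding facet of the polar cone.) We use (\ref{eq:brion}) to extend $\hat K$ meromorphically, and write $r_{y,v}$ for the coefficients of $\hat A_y$. If $Q$ is divisible by all edge forms of $A_y$, then $Q(-\partial)\one_{A_y}$ is supported on the vertices of $A_y$.

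Suppose $C_y$ is an orthant. Then $A_y$ is a polytope plus that orthant, so its indicator does not vary with $t_d$ where $|t_d|$ is large. Hence $\kappa_y=\partial_1\cdots\partial_D\one_{A_y}$ has compact support. Since $\lambda^D\hat A_y(\lambda\xi)$ tends to the transform of the orthant as $\lambda\downarrow0$,
\begin{equation}\label{eq:corner}
\hat\kappa_y=(-1)^D\xi_1\cdots\xi_D\,\hat A_y\ \text{ is entire, and }\ \hat\kappa_y(0)\ne0 .
\end{equation}

Let $\mathcal E$ be the ring of finite sums $f=\sum_v\exp(\xi\cdot v)\rho_v(\xi)$ with $v\in\R^D$ and $\rho_v$ rational. The representation is unique, because distinct exponentials are linearly independent over the rational functions. The $v$ with $\rho_v\ne0$ are the \emph{exponents} of $f$. For $f\ne0$, let $h[f](u)$ be the maximum of $u\cdot v$ over the exponents. For generic $u$ the maximum is attained by a single \emph{leading term}, and leading terms multiply. Thus $\mathcal E$ has no zero divisors and $h[fg]=h[f]+h[g]$.

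\begin{lemma}\label{lem:rigid}
Let $(A_y)_{y\in\mathcal Y_0}$ be finitely many line-free polyhedra of dimension $D$, such that every $e\ne0$ lies in $C_y\cup(-C_y)$ for some $y\in\mathcal Y_0$. Let $f_y\in\mathcal E\setminus\{0\}$ satisfy $\hat A_zf_y=\hat A_yf_z$ for all $y,z\in\mathcal Y_0$.
\begin{itemize}
\item[(a)] The function $h=h[f_y]-h[\hat A_y]$ does not depend on $y$ and is convex.
\item[(b)] If $h(u)=c\cdot u$ for all $u$, then $f_y=\exp(c\cdot\xi)R\,\hat A_y$ for one rational function $R$ and all $y$.
\item[(c)] If $f_y=\hat A'_y$ for a second family with the same properties, then $h$ is linear. The vertices of $A'_y$ are those of $A_y+c$, and $R$ is homogeneous of degree zero.
\end{itemize}
\end{lemma}

\textbf{Proof of Lemma \ref{lem:rigid}.} (a) Independence of $y$ follows from $h[fg]=h[f]+h[g]$. We use the following fact:
\begin{equation}\label{eq:novert}
\text{if $e\in C_y\cup(-C_y)$, no two vertices of $A_y$ differ by a multiple of $e$.}
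\end{equation}
Indeed, if $v\in A_y$, $0\ne e\in C_y$ and $\lambda>0$, then $v+\lambda e$ is the midpoint of two points of $A_y$, namely $v$ and $v+2\lambda e$.

Let $\mathcal H$ be the finite set of hyperplanes $(v-\tilde v)^\perp$, where $v\ne\tilde v$ are vertices of a common $A_y$. Suppose $u$ lies on exactly one of them, say $e^\perp$. Choose $y$ with $e\in C_y\cup(-C_y)$. Two vertices of $A_y$ with the same inner product with $u$ would differ by a multiple of $e$, which (\ref{eq:novert}) excludes. So $h[\hat A_y]$ is linear near $u$. Since $h[f_y]$ is convex, $h$ is convex near $u$. The same holds, with any $y$, if $u$ lies on no hyperplane of $\mathcal H$. Hence $h$ is convex on every segment that avoids the pairwise intersections of these hyperplanes. Such segments are dense among all segments and $h$ is continuous, so $h$ is convex.

(b) Fix $y_0$ and a generic $u$. The leading exponents of $f_{y_0}$ and $\hat A_{y_0}$ differ by $c$. Let $R$ be the ratio of their leading coefficients, and put $g_y=f_y-\exp(c\cdot\xi)R\hat A_y$. Then $\hat A_zg_y=\hat A_yg_z$, so the $g_y$ are all zero or all nonzero. In the second case, (a) shows that $\tilde h=h[g_{y_0}]-h[\hat A_{y_0}]$ is convex. We have $\tilde h\le h$ everywhere, and $\tilde h(u)<h(u)$ because the leading term has been cancelled. This gives the contradiction
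\[
0\le\tilde h(u)+\tilde h(-u)<h(u)+h(-u)=0 .
\]

(c) Exchanging the two families in (a) shows that $-h$ is also convex. So $h$ is linear, and the remaining claims follow by comparing terms in (b). $\blacksquare$

\medskip

Let $\mathcal W$ consist of the finite sums $w=\sum_i\psi_i*(\ell_i\sigma_{K_i})$, where $\psi_i$ is smooth with compact support, $\ell_i$ is affine and $K_i$ is a polyhedron of any dimension. This class contains $\mathcal W_0$ and is closed under differentiation. Its members grow at most linearly, and they are bounded when the $\ell_i$ are constant.

\begin{lemma}\label{lem:decon}
Let $w\in\mathcal W$ and let $\varepsilon$ be any random vector. Suppose the $\ell_i$ are constant or $\E|\varepsilon|<\infty$. If $\E\,w(t+\varepsilon)=0$ for all $t$, then $w=0$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:decon}.} We use induction on the dimension, the case of dimension zero being trivial. All derivatives of $w$ satisfy the hypothesis.

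Some product of directional derivatives gives $w$ compact support. For a line-free $K_i$, this follows by applying $\ell_i(\partial_\xi)$ to (\ref{eq:brion}) and clearing denominators. If $K_i$ contains a line in direction $e$, then $\partial_e^2$ annihilates $\ell_i\sigma_{K_i}$. The resulting function has an entire Fourier transform. This transform vanishes near the origin, because the characteristic function of $\varepsilon$ is nonzero there. So the function is zero.

We now remove the derivatives one at a time. It suffices to show that $g=0$ whenever $g\in\mathcal W$ satisfies the hypothesis and $\partial_eg=0$. Write $g=\sum_i\psi_i*(\ell_i\sigma_{K_i})$. On a fixed compact set and for large $\lambda$, the set $K_i-\lambda e$ agrees with $K_i+\R e$ if $e$ is a recession direction of $K_i$. Otherwise it misses the compact set. Let $g_0=\sum\psi_i*(\ell_i\sigma_{K_i+\R e})$, summed over indices of the first kind. This function is affine along $e$, so for all large $\lambda$,
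\[
g(t)=g(t+\lambda e)=g_0(t+\lambda e)=g_0(t)+\lambda\,\partial_eg_0(t).
\]
Thus $g=g_0$. By Fubini's theorem its restriction to $e^\perp$ belongs to the class $\mathcal W$ on $e^\perp$, with constant densities if the $\ell_i$ are constant. The induction hypothesis, applied to the projection of $\varepsilon$, shows that this restriction is zero. Hence $g=0$. $\blacksquare$

\medskip

\textbf{Proof of Theorem \ref{th:main}.} \emph{Step 1: dimension, indices and recession cones.} Let $Z$ be standard normal in $\R^k$ and independent of $\varepsilon$. The function
\[
\tilde p_y(x)=\Pr\big((x+Z)B+\varepsilon\in A_y\big)
\]
is the same for both structures at every $x$. If $qB\in C_y$, then $\tilde p_y(nq)\ge\tilde p_y(0)>0$ for all $n$. Otherwise every ray in direction $qB$ eventually leaves $A_y$, and $\tilde p_y(nq)\to0$. Therefore
\[
\{q:qB\in C_y\}=\{q:qB'\in C'_y\}\quad\text{for all }y.
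\]
Since there are no redundant directions, the set of $q$ with $\pm q$ in all these cones equals both $\{q:qB=0\}$ and $\{q:qB'=0\}$. So $D'=D$ and $B'=BT$ with $T$ invertible. Change the coordinates of $\theta'$ so that $B'=B$. Then $C'_y=C_y$, and $P'_y=P_y$ almost everywhere on $\R^D$.

\emph{Step 2: line-free regions.} The set $\mathcal Y_0$ of responses with line-free regions is the same for both rules, and both satisfy Assumption \ref{as:dir}. Let $Q$ be the product of all edge forms of these regions in both rules. Then $Q(-\partial)P_y$ is the convolution of the finitely supported distribution $Q(-\partial)\one_{A_y}$ with the law of $-\varepsilon$. With $\varphi(\omega)=\E\exp(-i\omega\cdot\varepsilon)$, Fourier transformation gives
\begin{equation}\label{eq:fourier}
(Q\hat A_y)(i\omega)\,\varphi(\omega)=(Q\hat A'_y)(i\omega)\,\varphi'(\omega),\qquad \omega\in\R^D,\ y\in\mathcal Y_0 .
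\end{equation}
As $\varphi\ne0$ near the origin, the entire function $Q^2(\hat A_y\hat A'_z-\hat A_z\hat A'_y)$ vanishes at $i\omega$ for all small real $\omega$. It is therefore identically zero. By Lemma \ref{lem:rigid}(c), the vertices of $A'_y$ are those of $A_y+c$, with one $c$ for all $y\in\mathcal Y_0$. The recession cones agree, so $A'_y=A_y+c$. Translate the regions and errors of $\theta'$ so that $c=0$.

\emph{Step 3: errors and remaining regions.} Equation (\ref{eq:fourier}) now gives $\varphi=\varphi'$ wherever $(Q\hat A_y)(i\omega)\ne0$. This set is dense, so $F'=F$.

For $y\notin\mathcal Y_0$, project along $C_y\cap(-C_y)$. The regions $A_y$ and $A'_y$ become line-free polyhedra with the same recession cone, errors and choice probabilities. Equation (\ref{eq:fourier}) in the quotient space, with $Q$ formed from their edges, shows that their transforms agree. Hence $A'_y=A_y$. $\blacksquare$

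\medskip

\textbf{Proof of Theorem \ref{th:bounded}.} Convolving with a narrow mollifier and using Assumption \ref{as:comp} gives the following implication for compactly supported distributions $s_y$:
\begin{equation}\label{eq:transfer}
\sum_ys_y*P_y=0\text{ on a nonempty open set}\quad\Longrightarrow\quad\sum_ys_y*\one_{A_y}=0\text{ on }\R^D .
\end{equation}
In particular, if $\partial_eP_y=0$ on a nonempty open set, then $A_y$ is invariant along $e$, and so $e=0$.

\emph{Step 1: indices.} If $qB'=0$, then $\partial_{qB}P_y=0$ on $\mathcal XB$, so $qB=0$. The ranks are equal, so we may change coordinates to make $B'=B$. Then $P'_y=P_y$ almost everywhere on the open set $V=\mathcal XB$. If $e\in C_y$ and $-e\in C'_y$, then $\partial_eP_y$ is both nonnegative and nonpositive on $V$. Hence
\begin{equation}\label{eq:sign}
C_y\cap(-C'_y)=\{0\}\quad\text{for all }y.
\end{equation}

\emph{Step 2: vertices.} Let $Q'$ be the product of the edge forms of $A'$, taking one from each class of proportional forms. Let $G$ be the greatest common divisor of all the polynomials $Q'r'_{y,v}$. Define $b_y$, supported on the vertices of $A'_y$, by $\hat b_y=Q'\hat A'_y/G$. Comparing transforms shows that $b_z*Q'(-\partial)\one_{A'_y}$ is symmetric in $y$ and $z$. So is $b_z*Q'(-\partial)P'_y$.

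By (\ref{eq:overlap}), near $t_0$ the last expression involves only the restriction of $P'_y$ to $V$. We may therefore replace $P'_y$ by $P_y$ there, and (\ref{eq:transfer}) gives
\begin{equation}\label{eq:star}
b_z*Q'(-\partial)\one_{A_y}=b_y*Q'(-\partial)\one_{A_z}\quad\text{on }\R^D .
\end{equation}
Differentiate along all edge directions of $A$, so that both sides have finite support, and take transforms. This yields $\hat A'_z\hat A_y=\hat A'_y\hat A_z$. By Lemma \ref{lem:rigid}(c), after translating $\theta'$ the vertices agree and
\begin{equation}\label{eq:R}
\hat A'_y=R\hat A_y,\qquad r'_{y,v}=R\,r_{y,v},
\end{equation}
with $R$ homogeneous of degree zero. The translation preserves (\ref{eq:star}). This proves the first claim. The next two steps show that $R=1$ under Assumption \ref{as:reg}.

\emph{Step 3: a bounded region.} Let $A_y$ be bounded. Choose a real $\xi\in\Omega(C'_y)$ at which $R$ is finite. Then $\hat A'_y(\lambda\xi)=R(\xi)\hat A_y(\lambda\xi)$ stays bounded as $\lambda\downarrow0$. By Fatou's lemma $A'_y$ has finite volume, so it is bounded. It has the same vertices as $A_y$. Thus $A'_y=A_y$ and $R=1$.

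\emph{Step 4: an ordered rule.} Use coordinates in which the orthants are recession cones of $A$, and call the corresponding responses \emph{corners}. Let $y,z$ be corners with opposite orthants. The distribution in (\ref{eq:star}) is supported within a bounded distance of both orthants, so its support is compact. Its transform $\hat b_zQ'\hat A_y=SQ'\hat A_z\hat A_y$ is therefore entire, where $S=Q'R/G$.

Fix $d$, and let $\ord$ denote the order of vanishing along $\xi_d=0$. By (\ref{eq:corner}), $\ord\hat A_y=-1$ for each corner. So each corner has a coefficient $r_{y,v}$ of order $-1$, and no coefficient of any region has lower order. The coefficients of all regions, multiplied by $S$, are polynomials with no common factor. Hence $\ord S=1$, and
\[
0\le\ord(SQ'\hat A_z\hat A_y)=\ord Q'-1 .
\]
Thus $A'$ has an edge parallel to the $d$th axis, and the least order among its coefficients is also $-1$. By (\ref{eq:R}), $\ord R=0$.

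It follows that every corner $y$ has a coefficient $r'_{y,v}$ of order $-1$, so $A'_y$ has an edge parallel to the $d$th axis. This edge is unbounded, by (\ref{eq:novert}) and the equality of vertices. By (\ref{eq:sign}) its direction lies in $C_y$. As $d$ was arbitrary, $C'_y\supseteq C_y$ for all corners. Recession cones of distinct regions have disjoint interiors, and the orthants cover $\R^D$. So $C'_y=C_y$ for all corners. Again $A'_y=A_y$ for these responses, and $R=1$.

\emph{Step 5: all regions.} We now have $\hat A'_y=\hat A_y$ for every $y$. By (\ref{eq:sign}) the cone $C_y+C'_y$ contains no line. Both Laplace integrals therefore converge on the nonempty open set $\Omega(C_y+C'_y)$, and they agree there. Hence $A'_y=A_y$. $\blacksquare$

\medskip

\textbf{Proof of Theorem \ref{th:rate}.} \emph{Step 1: reduction to a deterministic bound.} Let $p_y(x)=P_y(xB)$ and
\[
\Delta(\vartheta)=\max_y\sup_s\big|\E\big[(p_y(x)-p_y^\vartheta(x))\one\{x\le s\}\big]\big| .
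\]
Each function $p_y^\vartheta(x)\one\{x\le s\}$ is a mixture of indicators of intersections of at most $M-1+k$ half-spaces. These sets form a Vapnik--Chervonenkis class, as do the events $\{Y=y,\,x\le s\}$. Empirical probabilities converge uniformly at rate $n^{-1/2}$ over such classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). So $\sup_\vartheta|\Delta_n-\Delta|=O_p(n^{-1/2})$. The truth is a candidate, and therefore $\Delta(\hat\vartheta)=O_p(n^{-1/2})$.

Let $f_x$ be the covariate density and let $\psi$ be smooth with compact support. Writing $(\psi/f_x)(x)=(-1)^k\int\one\{x\le s\}\,\partial_1\cdots\partial_k(\psi/f_x)(s)\,ds$ gives
\begin{equation}\label{eq:test}
\Big|\int\psi\,(p_y^\vartheta-p_y)\,dx\Big|\le\|\partial_1\cdots\partial_k(\psi/f_x)\|_{L^1}\,\Delta(\vartheta).
\end{equation}

Let $N$ be the span of the true $\gamma_{yz}$ with $y\sim z$. By (\ref{eq:adj}), $N^\perp=\{q:qB=0\}$. Define
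\[
\delta(\vartheta)^2=\min_{c\in N}\sum_{y\sim z}\Big(|\gamma^\vartheta_{yz}-\gamma_{yz}|^2+(\alpha^\vartheta_{yz}+c\cdot\gamma^\vartheta_{yz}-\alpha_{yz})^2\Big),
\]
and let $c(\vartheta)$ be a minimizer. We take $c_n=c(\hat\vartheta)$. The rate follows if $\delta(\vartheta)$ is at most a constant times $\Delta(\vartheta)$ whenever $\Delta(\vartheta)$ is small.

\emph{Step 2: consistency.} Let $\vartheta_j$ be candidates with $\Delta(\vartheta_j)\to0$. Their error laws are tight. Pass to a subsequence along which these laws converge weakly and the coefficient vectors of all separating functions, rescaled to unit length in $\R^{k+1}$, converge. Each region is the intersection of its separating half-spaces. So the indicators of the regions converge almost everywhere to those of polyhedra that partition $\R^k$ up to a null set.

The convolutions of a test function with the error laws converge in $L^1$. Together with (\ref{eq:test}), this shows that the limit has the true choice probabilities almost everywhere. In particular, no limit region is null. After its redundant directions are projected out, Theorem \ref{th:main} shows that the limit regions are a common translate of the $\bar A_y$.

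Separating functions are unique for $y\sim z$, so $\delta(\vartheta_j)\to0$, and $c(\vartheta_j)$ converges to the vector in $N$ that undoes the translation. Translate the regions and errors of $\vartheta_j$ by $c(\vartheta_j)$, and denote the results by $\bar A^j_y$, $\ell^j_{yz}$ and $\eta^j$. The $\eta^j$ have bounded second moments and converge in law to some $\eta^\infty$. By Theorem \ref{th:main}, $\eta^\infty B$ has law $F$. Every sequence with $\Delta(\vartheta_j)\to0$ has such a subsequence, which proves the last claim of the theorem.

\emph{Step 3: a first-order perturbation.} Suppose the bound in Step 1 fails. Then we can take the sequence in Step 2 with $\delta_j=\delta(\vartheta_j)>0$ and $\Delta(\vartheta_j)=o(\delta_j)$. Along a further subsequence,
\[
(\ell^j_{yz}-\ell_{yz})/\delta_j\to\dot\ell_{yz},\qquad \dot\ell_{yz}(x)=x\cdot\dot\gamma_{yz}-\dot\alpha_{yz},\qquad y\sim z,
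\]
and the $\dot\ell_{yz}$ are not all zero. The unit length of the normals and the first-order condition for $c(\vartheta_j)$ give
\begin{equation}\label{eq:foc}
\dot\gamma_{yz}\cdot\gamma_{yz}=0,\qquad\sum_{y\sim z}\dot\alpha_{yz}\gamma_{yz}=0 .
\end{equation}

Put $g^j_y=(\one_{\bar A_y^j}-\one_{\bar A_y})/\delta_j$. Outside the sets $\{|\ell_{yz}(x)|\le\delta_j(1+|x|)\}$, taken over all pairs $y\sim z$, each such $\ell^j_{yz}$ has the sign of $\ell_{yz}$. By (\ref{eq:adj}) the two rules agree there. Consequently, for each test function $\psi$,
\begin{equation}\label{eq:growth}
|\psi*g^j_y(x)|\le\mathrm{const}\cdot(1+|x|)\quad\text{uniformly in }j.
\end{equation}
We claim that, as distributions,
\begin{equation}\label{eq:tangent}
g^j_y\to g_y:=-\sum_{z\sim y}\dot\ell_{yz}\,\sigma_{\bar A_y\cap\bar A_z}.
\end{equation}
Let $J$ be the union of the pairwise intersections of distinct true interface hyperplanes. A point outside $J$ lies in one true region, or in exactly two, which then share an interface. By (\ref{eq:adj}), for large $j$ only the same responses occur near that point under $\bar A^j$. If there are two, say $y$ and $z$, their boundary there is exactly $\{\ell^j_{yz}=0\}$. This proves (\ref{eq:tangent}) off $J$. Within a compact set, the upper limit of the mass of $|g_y^j|$ on a closed neighborhood of $J$ is at most a constant times the area of the interface hyperplanes inside that neighborhood. This area tends to zero as the neighborhood shrinks, which proves the claim.

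\emph{Step 4: the perturbation inherits all shift restrictions.} Let $s_y$ be compactly supported distributions with $\sum_ys_y*\one_{\bar A_y}=0$. Put $\psi_y=\psi*s_y$ for a test function $\psi$. For every $x$,
\[
\sum_y\psi_y*(p_y^{\vartheta_j}-p_y)(x)=\delta_j\,\E\sum_y(\psi_y*g^j_y)(x+\eta^j).
\]
The left side is $o(\delta_j)$ by (\ref{eq:test}). On the right, $\psi_y*g^j_y\to\psi_y*g_y$ locally uniformly. The second moment bound and (\ref{eq:growth}) give uniform integrability. So $w=\sum_y\psi_y*g_y\in\mathcal W$ satisfies $\E\,w(x+\eta^\infty)=0$ for all $x$, and Lemma \ref{lem:decon} gives $w=0$. As $\psi$ was arbitrary,
\begin{equation}\label{eq:inherit}
\sum_ys_y*\one_{\bar A_y}=0\quad\Longrightarrow\quad\sum_ys_y*g_y=0 .
\end{equation}
In particular, $\partial_qg_y=0$ whenever $qB=0$. We may therefore regard $g_y$ as a measure on $\R^D$ with affine densities on the interfaces of $A_y$. Implication (\ref{eq:inherit}) then holds on $\R^D$, with $A_y$ in place of $\bar A_y$.

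\emph{Step 5: the perturbation is a translation.} By (\ref{eq:brion}), $\hat g_y\in\mathcal E$. Its exponents lie in $A_y$, and each coefficient is a sum of homogeneous terms of degrees $1-D$ and $-D$.

Let $Q$ be the product of the edge forms of $A$, and put $a_y=Q(-\partial)\one_{A_y}$. Since $a_z*Q(-\partial)\one_{A_y}=a_z*a_y$ is symmetric in $y$ and $z$, (\ref{eq:inherit}) shows that $a_z*Q(-\partial)g_y$ is symmetric too. Applying further directional derivatives to obtain finite supports, and then taking transforms, gives $\hat A_z\hat g_y=\hat A_y\hat g_z$.

We show that $\hat g_y=R\hat A_y$ for one rational function $R$. If some $\hat g_y$ is zero, all are, and we take $R=0$. Otherwise $h=h[\hat g_y]-h[\hat A_y]$ is convex by Lemma \ref{lem:rigid}(a), and it is positively homogeneous. For $u$ in the polar cone of $C_y$, the maximum of $u\cdot t$ over $A_y$ is attained at a vertex, so $h(u)\le0$. We have $\bigcap_yC_y=\{0\}$, because for any $e\ne0$ some $C_y$ contains $-e$ and hence not $e$. The polar cones therefore sum to $\R^D$. Subadditivity gives $h\le0$ everywhere, and then $h=0$ because $h(u)+h(-u)\ge0$. Lemma \ref{lem:rigid}(b) supplies $R$. Comparing coefficients shows that $R$ is a sum of homogeneous terms of degrees one and zero.

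Next, $R$ is holomorphic near the origin. If $A_y$ is bounded, this holds because $\hat g_y$ and $\hat A_y$ are entire and $\hat A_y(0)>0$. If the rule is ordered, take $y,z$ whose recession cones are opposite orthants. By (\ref{eq:inherit}),
\[
\kappa_z*\partial_1\cdots\partial_Dg_y=\kappa_y*\partial_1\cdots\partial_Dg_z .
\]
This distribution is supported within a bounded distance of both orthants, so its transform $R\hat\kappa_y\hat\kappa_z$ is entire. The assertion now follows from (\ref{eq:corner}).

Given its two degrees of homogeneity, $R$ must be affine: $R(\xi)=c_0+c_1\cdot\xi$. Hence $g_y=c_0\one_{A_y}-c_1\cdot\nabla\one_{A_y}$. Since $g_y$ vanishes in the interior of $A_y$, we have $c_0=0$.

Return to $\R^k$ and compare with (\ref{eq:tangent}). There is a vector $c$ such that $\dot\ell_{yz}=-c\cdot\gamma_{yz}$ on each interface. So $\dot\gamma_{yz}$ is parallel to $\gamma_{yz}$, and the first part of (\ref{eq:foc}) gives $\dot\gamma_{yz}=0$. Then $\dot\alpha_{yz}=c\cdot\gamma_{yz}$. Taking the inner product of the second part of (\ref{eq:foc}) with $c$ gives $\sum_{y\sim z}\dot\alpha_{yz}^2=0$. Thus all $\dot\ell_{yz}$ vanish, which contradicts Step 3. $\blacksquare$

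\medskip

\textbf{Proof of Theorem \ref{th:normal}.} In each structure, $P_y$ is the convolution of a bounded function with a nondegenerate normal density. Hence $P_y(xB)$ and $P'_y(xB')$ are real analytic on $\R^k$. They agree on an open set, so they agree everywhere, and Theorem \ref{th:main} applies. $\blacksquare$

\end{document}
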